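\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newmdtheoremenv{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yo}{\mathcal{Y}^{\circ}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ok}{\oplus_{\kappa}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}

\title{Bias-variance decompositions beyond additivity:\\ sums, products, and nothing else}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clean bias-variance decomposition writes the expected loss as the sum of noise, bias, and variance. \citet{heskes2025} identified the $g$-Bregman divergences as the only continuous losses with this property. That result leaves open which losses allow the three terms to be combined by a rule other than addition.

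We classify these losses, with no assumption on the rule and no differentiability of the loss. Consider a continuous, nonnegative loss that vanishes exactly at equal arguments, defined for instance on an open or closed convex set or on a connected manifold. If the expected loss is any function of noise, bias, and variance, then it is either their sum or, after an affine rescaling of the loss, their product. We give necessary and sufficient conditions for both cases. The second contains the cosine loss and the $\alpha$-divergences on the simplex. The symmetric solutions are those of Euclidean, spherical, and hyperbolic geometry. Under a mild stability condition, the loss must have a Bregman structure even if we only ask that labels with equal bias have equal expected loss. An example shows that some condition on the domain is needed, already for the additive theorem on convex sets.
\end{abstract}

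\section{Introduction}

The bias-variance decomposition \citep{geman1992} summarizes the performance of a learning algorithm by three numbers: the noise $n$ in the labels, the bias $b$ of a central prediction, and the variance $v$ of the predictions around it. For the squared error, the expected loss is $n+b+v$. The same formula holds for the Kullback-Leibler divergence \citep{heskes1998} and for other Bregman divergences \citep{pfau2013,gupta2022,wood2023}. For general losses, the known decompositions need coefficients or extra terms that depend on both labels and predictions \citep{domingos2000,james2003}.

\citet{heskes2025} gave a converse. His main theorem states that a continuous, nonnegative loss with the identity of indiscernibles and an additive decomposition is a $g$-Bregman divergence, that is, a Bregman divergence after a change of variables. The proof analyzes the mixed second derivative of the loss. It uses additivity throughout, and the existence of the derivatives is argued informally.

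Additivity is more than the three numbers need in order to explain performance. It is enough that they determine the expected loss, so that two learners with the same noise, bias, and variance do equally well. Some losses without an additive decomposition have this property. We therefore ask which rules $\Psi(n,b,v)$ can occur, and for which losses. The answer is a one-parameter family: the expected loss is either $n+b+v$, or satisfies
\[
 1+\kappa\cdot(\text{expected loss})=(1+\kappa n)(1+\kappa b)(1+\kappa v)
\]
for a constant $\kappa\neq0$. We determine all losses that obey each rule. As a special case we obtain the additive theorem, as an equivalence and from continuity alone.

Section~\ref{sec:loss} specifies the losses and their domains, and Section~\ref{sec:bv} weakens the notion of a clean decomposition in two steps. Section~\ref{sec:bregman} describes the divergences that have these weaker properties. Section~\ref{sec:unique} shows that there are no others. The main result is Theorem~\ref{th:main}, with Theorem~\ref{th:noise} as its version for noisy labels. Section~\ref{sec:relax} treats irregular, discrete, and infinite-dimensional domains. Proofs are collected in the appendix.

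\section{Loss Functions}\label{sec:loss}

A \emph{loss} on a metrizable space $\Y$ is a continuous function $\ell:\Y\times\Y\to[0,\infty)$ such that $\ell(t,y)=0$ if and only if $t=y$. The first argument is the label and the second the prediction. The \emph{reverse} loss is $(t,y)\mapsto\ell(y,t)$. Unless stated otherwise, $\Y$ is a regular domain in the following sense.

\begin{definition}\label{def:domain}
A nonempty metrizable space $\Y$ is a \emph{regular domain} of dimension $d\geq1$ if
\begin{itemize}
\item[(D1)] it has a dense, open, connected subset $\Yo$ that is locally homeomorphic to $\R^d$, and
\item[(D2)] it is a countable union of compact sets, each homeomorphic to a subset of $\R^d$.
\end{itemize}
We fix such a set $\Yo$, and take $\Yo=\Y$ if $\Y$ is an open subset of $\R^d$.
\end{definition}

\begin{example}
A closed or relatively open convex subset of a Euclidean space, with more than one point, is a regular domain. Here $\Yo$ is the relative interior and $d$ the dimension of the affine hull, so linear equality constraints need no separate treatment. Connected open subsets of $\R^d$ and their closures are regular domains. So are connected manifolds, with or without boundary, such as spheres.
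\end{example}

One of our results uses a locally uniform version of the identity of indiscernibles. We call $\ell$ \emph{stable} if for every $y_0\in\Yo$ and every neighborhood $N$ of $y_0$ there is an $\eta>0$ such that $\ell(t,y)\geq\eta$ for all $t\notin N$ and all $y$ in some neighborhood of $y_0$. Every loss on a compact domain is stable, as is every loss for which the sublevel sets of $\ell(\cdot,y)$ are connected. The main theorem does not assume stability.

\section{Bias-Variance Decomposition}\label{sec:bv}

Let the label $T$ and the prediction $Y$ be independent random elements of $\Y$. We only consider distributions with finite support, which weakens the hypotheses of our uniqueness results. A \emph{central prediction} $y^*$ is a minimizer of $t\mapsto\E\,\ell(t,Y)$, and a \emph{central label} $t^*$ is a minimizer of $y\mapsto\E\,\ell(T,y)$. As in \citet{heskes2025}, the noise, bias, and variance are
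\[
 n=\E\,\ell(T,t^*),\qquad b=\ell(t^*,y^*),\qquad v=\E\,\ell(y^*,Y).
\]
Most of the analysis concerns a fixed label $t$, for which $t^*=t$ and $n=0$.

\begin{definition}\label{def:bv}
Suppose that every distribution of predictions has a central prediction. The conditions below are required for all distributions, all their central predictions, and all labels $t,t'$.
\begin{itemize}
\item[(a)] The loss has a \emph{clean} decomposition if $\E\,\ell(t,Y)=\ell(t,y^*)+v$.
\item[(b)] It has a \emph{generalized} decomposition if there is a function $\Phi$ such that
\begin{equation}\label{eq:Phi}
 \E\,\ell(t,Y)=\Phi\big(\ell(t,y^*),v\big).
\end{equation}
\item[(c)] It is \emph{bias-determined} if $\ell(t,y^*)=\ell(t',y^*)$ implies $\E\,\ell(t,Y)=\E\,\ell(t',Y)$.
\end{itemize}
\end{definition}

Clearly (a) implies (b) and (b) implies (c). The function $\Phi$ need not be monotone, continuous, or measurable. Condition (c) goes further and lets the rule depend on the entire distribution of the predictions.

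Central predictions need not be unique, but it makes no difference whether we impose the conditions for one of them or for all. Indeed, the equal mixture of a distribution and the point mass at any of its central predictions $y^*$ has variance $v/2$, and $y^*$ is its only central prediction. Applying the conditions to this mixture gives them at $y^*$ for the original distribution, with $2\Phi(b,v/2)-b$ in the role of $\Phi(b,v)$.

For $\kappa\in\R$ we write
\[
 b\ok v=b+v+\kappa bv .
\]
This operation is commutative and associative, and $1+\kappa(b\ok v)=(1+\kappa b)(1+\kappa v)$.

\begin{example}
Take the cosine loss $\ell(t,y)=1-t^\top y$ on the unit sphere. A central prediction satisfies $\E Y=\|\E Y\|\,y^*$, and $v=1-\|\E Y\|$. Hence
\[
 \E\,\ell(t,Y)=1-(1-v)\,t^\top y^*=b+v-bv,
\]
an identity familiar from directional statistics \citep{mardia2000}. This decomposition is not clean, but bias and variance still determine the expected loss.
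\end{example}

\section{Bregman Divergences}\label{sec:bregman}

The Bregman divergence of a convex function $A$ is $\D_A(x,x')=A(x)-A(x')-\nabla A(x')^\top(x-x')$. We define the relevant classes of losses by formulas that contain no derivatives, and then relate them to $\D_A$. For a vector-valued map $f$ on $\Y$, let $\cone(f)=\{\lambda f(y):\lambda\geq0,\ y\in\Y\}$.

\begin{definition}\label{def:bregman}
A loss is a \emph{$g$-Bregman divergence}, or a \emph{$\kappa$-Bregman divergence with $\kappa=0$}, if
\begin{equation}\label{eq:flat}
 \ell(t,y)=a(t)-g(t)^\top f(y)+c(y),\qquad g,f:\Y\to\R^d .
\end{equation}
It is a \emph{$\kappa$-Bregman divergence} with $\kappa\neq0$ if
\begin{equation}\label{eq:kappa}
 1+\kappa\,\ell(t,y)=g(t)^\top f(y),\qquad g,f:\Y\to\R^{d+1},
\end{equation}
and a \emph{conic Bregman divergence} if
\begin{equation}\label{eq:conic}
 \ell(t,y)=\big(g(y)-g(t)\big)^\top f(y),\qquad g,f:\Y\to\R^{d+1}.
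\end{equation}
All maps are required to be continuous. We say that $f$ \emph{admits averages} if $f(\Y)$ is convex in case~\eqref{eq:flat}, and if $\cone(f)$ is convex in cases~\eqref{eq:kappa} and~\eqref{eq:conic}. We use the same term for $g$ in \eqref{eq:flat} and~\eqref{eq:kappa}.
\end{definition}

Every $\kappa$-Bregman divergence is conic. To see this, replace $g$ and $f$ by $(g,-a)$ and $(f,1)$ if $\kappa=0$, and replace $g$ by $-g/\kappa$ otherwise. This does not affect whether $f$ admits averages. The reverse of a $\kappa$-Bregman divergence is again one, with $g$ and $f$ exchanged.

\begin{proposition}\label{prop:names}
\textup{(a)} For a loss of the form~\eqref{eq:flat}, the maps $g$ and $f$ are injective, and open on $\Yo$. There is a convex function $A$, strictly convex on every convex subset of $g(\Y)$, with $\nabla A\circ g=f$ on $\Yo$ and $\ell(t,y)=\D_A(g(t),g(y))$.

\textup{(b)} For a loss of the form~\eqref{eq:conic}, $f/\|f\|$ is a continuous injection into the sphere $S^d$, and is open on $\Yo$. There is a convex, positively homogeneous function $B$ with $\nabla B\circ f=g$ on $\Yo$ and $\ell(t,y)=\D_B(f(y),f(t))$.

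In both parts, the gradients at points outside $\Yo$ are understood as the continuous extensions $f$ and $g$.
\end{proposition}

Thus \eqref{eq:flat} is the usual mixed form of a $g$-Bregman divergence \citep{zhang2004,heskes2025}, and the other two classes consist of Bregman divergences in one dimension more. Their ingredients are known. Homogeneous generating functions are classical for scoring rules \citep{hendrickson1971}. Where $1+\kappa\ell$ and the last coordinates of $g$ and $f$ are positive, \eqref{eq:kappa} says that $\kappa^{-1}\log(1+\kappa\ell)$ has the self-dual form of the logarithmic divergences of \citet{wong2018}. The decompositions follow from a short computation.

\begin{theorem}\label{th:suff}
\textup{(a)} For a conic Bregman divergence whose map $f$ admits averages, central predictions exist. Each satisfies $\E f(Y)=\beta f(y^*)$ for some $\beta\geq0$, and
\begin{equation}\label{eq:affine}
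 \E\,\ell(t,Y)=v+\beta\,\ell(t,y^*)\qquad\text{for all }t.
\end{equation}
\textup{(b)} For a $\kappa$-Bregman divergence whose map $f$ admits averages,
\begin{equation}\label{eq:law}
 \E\,\ell(t,Y)=\ell(t,y^*)\ok v .
\end{equation}
If $g$ admits averages as well, then central labels exist and $\E\,\ell(T,Y)=n\ok b\ok v$.
\end{theorem}

\begin{example}
For $0<\alpha<1$, the $\alpha$-divergence on the simplex of $d+1$ class probabilities is
\[
 \ell(t,y)=\frac{1}{\alpha(1-\alpha)}\Big(1-\sum_i t_i^{\alpha}y_i^{1-\alpha}\Big).
\]
\citet{heskes2025} observes that its noise, bias, and variance do not sum to the expected loss. It has the form~\eqref{eq:kappa} with $\kappa=-\alpha(1-\alpha)$, $g_i(t)=t_i^\alpha$, and $f_i(y)=y_i^{1-\alpha}$. Both cones are the nonnegative orthant, so the expected loss is exactly $n\ok b\ok v$. After taking logarithms, the case of a fixed label is the identity of \citet{sibson1969} for R\'enyi divergences.
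\end{example}

\section{Uniqueness}\label{sec:unique}

We now prove that Theorem~\ref{th:suff} lists all possibilities. Call the function $\ell_y=\ell(\cdot,y)$ the \emph{profile} of the prediction $y$. Let $K$ be the convex hull of the profiles, and let $W$ be the linear span of the profiles and the constant functions. The elements of $K$ are the functions $k(t)=\E\,\ell(t,Y)$. The minimizers of $k$ are the central predictions, and its minimum is the variance.

The first lemma shows that a dependence on the bias must be affine wherever central predictions behave well. It does not use the dimension of $\Y$.

\begin{lemma}\label{lem:affine}
Let $\ell$ be a bias-determined loss on any metrizable space. Let $K_2\subseteq K_1\subseteq K$ be convex, and put $U_i=\{z:\ell_z\in K_i\}$. Assume that each $k\in K_1$ has a unique minimizer $m(k)$, that $m$ is continuous along line segments in $K_1$, and that $m(K_2)\subseteq U_1$.

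Let $k\in K_2$ with $y=m(k)\in U_2$. Let $z\in U_2$ be such that $\ell(z',y)=\ell(z,y)$ for some $z'\in\Y\setminus\{z\}$. Then there is a $\beta>0$ such that
\[
 k(t)=k(y)+\beta\,\ell(t,y)\qquad\text{whenever }\ell(t,y)\leq\ell(z,y).
\]
\end{lemma}

Like \citet{heskes2025}, we compare distributions with the same central prediction. We mix both $k$ and $\ell_y$ with an increasing amount of $\ell_z$, and show that the two minimizers travel along the same curve. On this curve, $k$ and $\ell_y$ are convex functions of $\ell_z$, and chords that are parallel for one are parallel for the other. Such functions are affinely related. This last step is the known solution of the equality problem for Lagrangian means \citep{berrone1998}, of which we include a direct proof.

Stability lets us apply the lemma near each point of $\Yo$. A dimension count and the connectedness of $\Yo$ then give a global conclusion.

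\begin{lemma}\label{lem:rank}
If $\ell$ is stable and bias-determined, then $\dim W=d+2$, the loss has the form~\eqref{eq:conic} with $1,g_1,\dots,g_{d+1}$ a basis of $W$, and the profiles alone span $W$.
\end{lemma}

\begin{theorem}\label{th:weak}
For a stable loss on a regular domain, the following are equivalent.
\begin{itemize}
\item[(i)] The loss is bias-determined.
\item[(ii)] Central predictions exist and satisfy \eqref{eq:affine} for some $\beta\geq0$ that does not depend on $t$.
\item[(iii)] The loss is a conic Bregman divergence whose map $f$ admits averages.
\end{itemize}
If $\Y$ is an open subset of $\R^d$, they are also equivalent to
\begin{itemize}
\item[(iv)] $\ell(t,y)=w(y)\,\tilde\ell(t,y)$, where $w$ is positive and continuous and $\tilde\ell$ is a $g$-Bregman divergence whose map $f$ admits averages.
\end{itemize}
\end{theorem}

On an open domain, then, dropping both additivity and the variance from the hypothesis only adds a weight on the predictions. When the expected loss is a function of bias and variance, stability can be proved.

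\begin{lemma}\label{lem:stable}
If $\ell$ has a generalized decomposition, then the affine hull of $K$ has dimension $d+1$ and $\ell$ is stable.
\end{lemma}

This brings us to the main result.

\begin{theorem}\label{th:main}
For a loss on a regular domain, the following are equivalent.
\begin{itemize}
\item[(i)] The loss has a generalized decomposition.
\item[(ii)] Central predictions exist, and there is a $\kappa\in\R$ such that for all labels and all distributions of predictions
\[
 \underbrace{\E\,\ell(t,Y)}_{\textup{expected loss}}
 =\underbrace{\ell(t,y^*)}_{\textup{bias}}
 +\underbrace{\E\,\ell(y^*,Y)}_{\textup{variance}}
 +\;\kappa\,\underbrace{\ell(t,y^*)\,\E\,\ell(y^*,Y)}_{\textup{bias}\,\times\,\textup{variance}} .
\]
\item[(iii)] For some $\kappa\in\R$, the loss is a $\kappa$-Bregman divergence whose map $f$ admits averages.
\end{itemize}
The constant $\kappa$ is unique and is the same in \textup{(ii)} and \textup{(iii)}.
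\end{theorem}

The constant arises as follows. By Lemmas~\ref{lem:rank} and~\ref{lem:stable}, there is a linear functional $\nu$ on $W$ that equals $1$ on $K$. Applying it to~\eqref{eq:affine} gives $\beta=1+\kappa v$ with $\kappa=-\nu(1)$.

\begin{example}
Let $\ell(t,y)=w(y)(t-y)^2$ on $(0,\infty)$, with $w$ positive and continuous. All these losses are bias-determined by Theorem~\ref{th:suff}(a). Here $W$ consists of the polynomials of degree at most two, and $\nu$ exists exactly when $1/w(y)=c_0+c_1y-\kappa y^2$ for some constants. So $(t-y)^2/y$ has a clean decomposition. The squared relative error $(t-y)^2/y^2$ has a generalized decomposition with $\kappa=-1$. For $(t-y)^2/y^3$, no function of bias and variance gives the expected loss.
\end{example}

For noisy labels we apply the main theorem to the loss and to its reverse. The two constants turn out to be equal.

\begin{theorem}\label{th:noise}
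For a loss on a regular domain, the following are equivalent.
\begin{itemize}
\item[(i)] Central labels and predictions exist, and there is a function $\Psi$ such that $\E\,\ell(T,Y)=\Psi(n,b,v)$ for all independent $T$ and $Y$ and all choices of $t^*$ and $y^*$.
\item[(ii)] Statement \textup{(i)} holds with $\Psi(n,b,v)=n\ok b\ok v$ for some $\kappa\in\R$.
\item[(iii)] The loss is a $\kappa$-Bregman divergence for which both $g$ and $f$ admit averages.
\end{itemize}
The constant $\kappa$ is the same in \textup{(ii)} and \textup{(iii)}.
\end{theorem}

\begin{corollary}\label{cor:clean}
A loss on a regular domain has the decomposition $\E\,\ell(T,Y)=n+b+v$ for all independent $T$ and $Y$ if and only if it is a $g$-Bregman divergence with $g(\Y)$ and $f(\Y)$ convex.
\end{corollary}

This is the case $\kappa=0$ of Theorem~\ref{th:noise}. Together with Proposition~\ref{prop:names}, it gives Theorem~12 of \citet{heskes2025} on regular domains, and shows that the convexity conditions that are sufficient by his Theorem~8 are also necessary. The generating function is automatically continuously differentiable on $g(\Yo)$. The loss itself need not be differentiable, as $(g(t)-g(y))^2$ shows for a continuous, strictly increasing $g$ with a kink.

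\begin{corollary}\label{cor:sym}
A symmetric loss on a regular domain has a generalized decomposition if and only if, for some continuous injection $g$, it is one of
\begin{align*}
 \ell(t,y)&=\|g(t)-g(y)\|^2, &&\kappa=0, &&g(\Y)\subseteq\R^d\text{ convex},\\
 \ell(t,y)&=\big[\cos\rho(g(t),g(y))-1\big]/\kappa, &&\kappa<0, &&g(\Y)\subseteq S^d,\ \cone(g)\text{ convex},\\
 \ell(t,y)&=\big[\cosh\rho(g(t),g(y))-1\big]/\kappa, &&\kappa>0, &&g(\Y)\subseteq H^d,\ \cone(g)\text{ convex}.
\end{align*}
Here $H^d\subset\R^{d+1}$ is the hyperboloid model of hyperbolic space and $\rho$ is the geodesic distance.
\end{corollary}

In each case $g(\Yo)$ is open, and the loss is asymptotic to a multiple of the squared distance for nearby points. The triangle inequality therefore fails at the midpoint of a short geodesic. Consequently, for the $L_1$ loss or any other continuous metric on a regular domain, no formula whatsoever expresses the expected loss in terms of bias and variance.

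Apart from \citet{heskes2025} and its univariate predecessor \citep{hansen2000}, the closest characterizations start from a prescribed minimizer. \citet{banerjee2005} characterize the smooth losses minimized by the mean. \citet{nock2016} characterize the twice continuously differentiable losses minimized by weighted quasi-arithmetic means, and arrive at the conformal divergences that reappear in Theorem~\ref{th:weak}(iv). \citet{wong2018} obtains logarithmic divergences, locally, from smooth statistical manifolds that are dually projectively flat with constant curvature. In our results neither the form of the minimizer nor any smooth structure is assumed.

\section{Relaxing the Assumptions}\label{sec:relax}

Condition (D2) enters only through Lemma~\ref{lem:stable}. It cannot be dropped from the main theorem, even for additive decompositions on convex sets. The next example thus also shows that Theorem~12 of \citet{heskes2025}, in the form that assumes only continuity, needs a condition on the domain.

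\begin{example}
Let $\mathbb{D}$ be the closed unit disc in $\R^2$ and let $Q=\mathbb{D}^{\mathbb{N}}$. The space $Q$ is compact, connected, locally connected, and metrizable. By the Hahn-Mazurkiewicz theorem it is a continuous image of $[0,1]$, so there is a continuous surjection $(P_1,P_2,\dots)$ from the unit circle onto $Q$. Define $G_j:\mathbb{D}\to\mathbb{D}$ to be the identity for $\|x\|\leq j/(j+1)$, to equal $P_j$ on the circle, and to interpolate linearly along radii in between. Then $G=(G_1,G_2,\dots)$ is continuous. It is injective on the open disc, since there $G_j(x)=x$ for all large $j$.

Let $\Y$ consist of the open disc and, for each point of $Q$ outside the image of the open disc, one preimage on the circle. Then $\Y$ is convex, satisfies (D1), and $G:\Y\to Q$ is a continuous bijection. Hence
\[
 \ell(t,y)=\sum_{j\geq1}2^{-j}\,\|G_j(t)-G_j(y)\|^2
\]
is a loss. It is a squared Hilbert space distance on the convex set $Q$, so $\E\,\ell(T,Y)=n+b+v$. Every coordinate of every $G_j$ is a multiple of a difference of two profiles, so $W$ has infinite dimension. The loss therefore does not have the form~\eqref{eq:flat} with $g$ and $f$ of any finite dimension.
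\end{example}

Discrete domains are not regular, but are easy to treat. The zero-one loss on two classes satisfies~\eqref{eq:law} with $\kappa=-2$, which is the noise-free two-class decomposition of \citet{domingos2000}. On a finite or countable set with at least three elements, no loss has a generalized decomposition. Indeed, the elements of $K$ minimized at a given $y$ form a convex set. By~\eqref{eq:Phi}, the linear map $k\mapsto k(y)$ is injective on this set, which must therefore lie on a line. No profile is a convex combination of two others, as evaluation at its zero shows. So $K$ contains a triangle, and countably many lines cannot cover it.

Finite dimension is not essential for the form of the rule. In function spaces, which \citet{heskes2025} proposes for further study, it can be replaced by continuity of the central prediction.

\begin{theorem}\label{th:infinite}
Let $\Y$ be a convex subset of a normed space, not contained in a line. Let $\ell$ be a loss on $\Y$ such that each distribution has a unique central prediction, which depends continuously on the probabilities assigned to any fixed finite set of predictions. If $\ell$ is bias-determined, then \eqref{eq:affine} holds. If $\ell$ has a generalized decomposition, then \eqref{eq:law} holds for some $\kappa\in\R$.
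\end{theorem}

\section{Conclusion}

If noise, bias, and variance determine the expected loss on a regular domain, then they do so through the rule $n\ok b\ok v$, and the loss is a Bregman divergence in at most one extra dimension. Additivity only fixes the value $\kappa=0$. For losses such as the cosine loss, the squared relative error, and the $\alpha$-divergences on the simplex, the three terms therefore remain a complete account of the expected loss. For metrics on regular domains they never are.

Two questions remain. We do not know whether stability can be removed from Theorem~\ref{th:weak}. It would also be useful to know whether a loss that satisfies~\eqref{eq:Phi} approximately must be close to a $\kappa$-Bregman divergence.

\section*{Appendix}

We use Brouwer's theorem on \emph{invariance of domain} in the following form. If a nonempty $p$-dimensional manifold maps continuously and injectively into a $q$-dimensional manifold, both without boundary, then $p\leq q$, and the map is open if $p=q$. We also use that point evaluations span the dual of any finite-dimensional space of functions. Hence, when $W$ has finite dimension, the coordinates of $\ell_y$ in any basis are continuous in $y$.

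\begin{proof}[Proof of Proposition~\ref{prop:names}]
(a) From $\ell(y,y)=0$ we get $\ell(t,y)=a(t)-a(y)-f(y)^\top(g(t)-g(y))$, and hence
\begin{equation}\label{eq:symm}
 \ell(t,y)+\ell(y,t)=\big(g(t)-g(y)\big)^\top\big(f(t)-f(y)\big).
\end{equation}
So $g$ and $f$ are injective, and by invariance of domain they map $\Yo$ homeomorphically onto open sets. The convex function $A(x)=\sup_y[x^\top f(y)-c(y)]$ satisfies $A(g(t))=\sup_y[a(t)-\ell(t,y)]=a(t)$. Thus
\[
 \ell(t,y)=A(g(t))-A(g(y))-f(y)^\top\big(g(t)-g(y)\big).
\]
This is positive for $t\neq y$, which gives strict convexity. By~\eqref{eq:symm} it is at most $\|g(t)-g(y)\|\,\|f(t)-f(y)\|$. If $y\in\Yo$ and $g(t)\to g(y)$, then $t\to y$ and $f(t)\to f(y)$. So $A$ is differentiable at $g(y)$ with gradient $f(y)$.

(b) The point $y$ is the unique maximizer of $t\mapsto g(t)^\top f(y)$. So $f(y)\neq0$ and $f/\|f\|$ is injective, hence open on $\Yo$. Put $B(u)=\sup_t g(t)^\top u$. For $u=\lambda f(y)$ with $\lambda>0$ we have $B(u)=g(y)^\top u$, so
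\[
 0\leq\lambda\,\ell(t,y)=B(u)-B(f(t))-g(t)^\top\big(u-f(t)\big)\leq\big(g(y)-g(t)\big)^\top\big(u-f(t)\big),
\]
where the last step adds $\ell(y,t)\geq0$. If $t\in\Yo$, then by openness every $u$ near $f(t)$ is of this form, and $y\to t$ as $u\to f(t)$. So $\nabla B(f(t))=g(t)$. The case $\lambda=1$ is the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suff}]
(a) Since $\cone(f)$ is convex, $\E f(Y)=\beta f(y)$ for some $y\in\Y$ and $\beta\geq0$. Then
\[
 \E\,\ell(t,Y)-\E\,\ell(y,Y)=\big(g(y)-g(t)\big)^\top\E f(Y)=\beta\,\ell(t,y).
\]
If $\beta>0$, then $y$ is the unique central prediction. If $\beta=0$, then every point is central and can serve as $y$.

(b) Apply (a) to the conic form of the loss. For $\kappa=0$, the last coordinate of $\E(f(Y),1)=\beta(f(y^*),1)$ gives $\beta=1$. For $\kappa\neq0$, multiplying $\E f(Y)=\beta f(y^*)$ by $g(y^*)^\top$ gives $\beta=1+\kappa v$. This proves~\eqref{eq:law}. If $g$ admits averages, the same argument for the reverse loss gives $\E\,\ell(T,y^*)=n\ok b$. Since $\ok$ is affine in each argument, $\E\,\ell(T,Y)=(\E\,\ell(T,y^*))\ok v=n\ok b\ok v$.
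\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
\emph{Step 1: two elements of $K_1$ with the same minimizer order the points of $U_1$ in the same way.}
Let $q\in K_1$, and let $t\neq t'$ in $U_1$ satisfy $q(t)\geq q(t')$. For $p\in[0,1]$ put $q_p=(1-p)q+p\,\ell_{t'}\in K_1$ and
\[
 \Delta(p)=\ell\big(t,m(q_p)\big)-\ell\big(t',m(q_p)\big).
\]
For $p>0$ we have $q_p(t)>q_p(t')$, so $\Delta(p)\neq0$ because $\ell$ is bias-determined. As $\Delta$ is continuous and $\Delta(1)=\ell(t,t')>0$, we get $\Delta(0)\geq0$. If $q(t)>q(t')$, then also $\Delta(0)\neq0$. If $q(t)=q(t')$, then exchanging $t$ and $t'$ gives $\Delta(0)=0$. So $q$ and $\ell_{m(q)}$ have the same strict inequalities and the same ties on $U_1$.

\emph{Step 2: a common curve.}
The hypothesis on $z'$ implies $z\neq y$. Put $k'=\ell_y$, $h=\ell_z$, and $x_0=h(y)>0$. For $p\in[0,1]$ let
\[
 k_p=(1-p)k+ph,\qquad k'_p=(1-p)k'+ph .
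\]
These functions lie in $K_2$. Their minimizers trace out two compact connected sets $\Gamma,\Gamma'\subseteq U_1$, each containing $y$ and $z$. For distinct $t,u\in\Gamma\cup\Gamma'$ we claim that
\begin{equation}\label{eq:pareto}
 h(t)\leq h(u)\quad\Longrightarrow\quad k(t)>k(u)\ \text{ and }\ k'(t)>k'(u).
\end{equation}
Indeed, $u$ is the unique minimizer of some $k_p$ or some $k'_p$. This gives one of the two inequalities, and Step~1 gives the other.

By~\eqref{eq:pareto}, $h$ is injective on $\Gamma\cup\Gamma'$. Taking $t=y$ shows that $h\leq x_0$ on this set, since $y$ minimizes $k$. By connectedness, $h(\Gamma)=h(\Gamma')=[0,x_0]$. Hence $\Gamma=\Gamma'$, and $h$ is a homeomorphism from $\Gamma$ onto $[0,x_0]$. On $\Gamma$ we can thus write $k=\phi\circ h$ and $k'=\chi\circ h$, where $\phi$ and $\chi$ are continuous and, by~\eqref{eq:pareto}, strictly decreasing on $[0,x_0]$.

\emph{Step 3: chords.}
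Match $p\in(0,1)$ with the slope $s=-p/(1-p)\in(-\infty,0)$. In the coordinate $\xi=h$ on $\Gamma$, the function $k_p$ equals $(1-p)(\phi(\xi)-s\xi)$. Since $m(k_p)\in\Gamma$, a line of slope $s$ supports $\phi$ at $x$ if and only if $x=h(m(k_p))$, and it then touches the graph only at $x$. Every $x\in(0,x_0)$ arises in this way, so $\phi$ is strictly convex. The same holds for $\chi$ and $k'_p$. Write $\phi[\xi,\xi']=(\phi(\xi')-\phi(\xi))/(\xi'-\xi)$, and similarly for $\chi$.

Fix $x\in(0,x_0)$, and let $s$ and $\sigma$ be subgradients of $\phi$ and $\chi$ at $x$. Both are negative, and the corresponding functions $k_p$ and $k'_{p'}$ have the same minimizer. By Step~1 they have the same ties on $\Gamma$, that is,
\begin{equation}\label{eq:ties}
 \phi[\xi,\xi']=s\quad\Longleftrightarrow\quad\chi[\xi,\xi']=\sigma\qquad(\xi\neq\xi').
\end{equation}
The continuous function $\phi(\xi)-s\xi$ has a strict interior minimum, so some chord of $\phi$ has slope $s$. By~\eqref{eq:ties}, this chord determines $\sigma$. So the subgradient $\sigma$ is unique, and by symmetry so is $s$. Thus $\phi$ and $\chi$ are differentiable on $(0,x_0)$, with continuous and strictly increasing derivatives. The function $\psi=\chi'\circ(\phi')^{-1}$ is continuous on the open interval $S=\phi'((0,x_0))$. The mean value theorem and~\eqref{eq:ties} give
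\begin{equation}\label{eq:chords}
 \chi[\xi,\xi']=\psi\big(\phi[\xi,\xi']\big)\qquad\text{for all }\xi\neq\xi'\text{ in }[0,x_0].
\end{equation}

\emph{Step 4: $\psi$ is affine.}
For $x\in(0,x_0)$ we have $\phi[0,x]<\phi'(x)<\phi[x,x_0]$. By continuity, each point of $S$ lies in an open interval $J\subseteq S$ such that $\phi[0,x]<s<\phi[x,x_0]$ whenever $s\in J$ and $\phi'(x)\in J$. Given $s_1<s_2$ in $J$, choose $x$ with $s_1<\phi'(x)<s_2$. By the intermediate value theorem there are $\xi<x<\xi'$ with $\phi[\xi,x]=s_1$ and $\phi[x,\xi']=s_2$. Let $\lambda=(x-\xi)/(\xi'-\xi)\in(0,1)$. For both $\phi$ and $\chi$, the slope over $[\xi,\xi']$ is the average of the slopes over $[\xi,x]$ and $[x,\xi']$ with weights $\lambda$ and $1-\lambda$. So \eqref{eq:chords} yields
\[
 \psi\big(\lambda s_1+(1-\lambda)s_2\big)=\lambda\psi(s_1)+(1-\lambda)\psi(s_2).
\]
Thus every chord of $\psi$ over $J$ meets the graph at an interior point. If $\psi$ differed somewhere from one of these chords, a maximal open interval on which they differ would give a chord without such a point. So $\psi$ is affine on each $J$, and hence on $S$. We conclude that $\chi'=\alpha_1\phi'+\alpha_0$ with $\alpha_1>0$.

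\emph{Step 5: $\alpha_0=0$.}
Suppose that $\phi'(x)$ has a negative limit as $x\uparrow x_0$. A line with this slope supports $\phi$ at $x_0$, so $m(k_p)=y$ for some $p\in(0,1)$. Since $\ell$ is bias-determined, both $k$ and $k_p$ then take equal values at $z$ and $z'$. This gives $h(z')=h(z)=0$, which is impossible for $z'\neq z$. So $\phi'(x)\to0$. In the same way $\chi'(x)\to0$, and therefore $\alpha_0=0$.

Integrating gives $k=k(y)+\beta\ell_y$ on $\Gamma$, with $\beta=1/\alpha_1$. On $\Gamma$ the profile $\ell_y$ takes every value in $[0,\ell(z,y)]$. As $k(t)$ depends only on $\ell(t,y)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
\emph{Step 1: localization.}
Fix $y_0\in\Yo$ and identify an open neighborhood of it with $\R^d$, so that $y_0=0$. Choose a closed ball $N$ around $0$, of radius less than $1$, so small that
\[
 \max_{z,y\in N}\ell(z,y)<\min_{\|t\|=1,\ y\in N}\ell(t,y).
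\]
The intermediate value theorem then gives:
\begin{itemize}
\item[($*$)] for distinct $y,z\in N$, every half-line from $y$ contains a point $t\neq y$ with $\ell(t,y)=\ell(z,y)$.
\end{itemize}
For a neighborhood $M\subseteq N$ of $y_0$, define
\[
 K(M)=\Big\{k\in K:\ k(y_0)<\inf_{t\notin M}k(t)\Big\}.
\]
This set is convex, it increases with $M$, and all minimizers of its elements lie in $M$. By stability, it contains $\ell_z$ for all $z$ near $y_0$. For any $z_1,\dots,z_{d+1}\in\Y$, it also contains
\begin{equation}\label{eq:keps}
 k_\epsilon=\frac{\ell_{y_0}+\sum_i\epsilon_i\ell_{z_i}}{1+\sum_i\epsilon_i}
\end{equation}
for all small enough $\epsilon_i\geq0$, since profiles are nonnegative. Put $K_1=K(N)$, $K_2=K(U_1)$, and $K_3=K(U_2)$, where $U_i=\{z:\ell_z\in K_i\}$. Then $U_2\subseteq U_1\subseteq N$ are neighborhoods of $y_0$, and $K_3\subseteq K_2\subseteq K_1$.

The minimizers of any $k\in K_1$ form a nonempty compact subset of $N$. Let $y$ be one with the largest first coordinate. If $z$ were another, ($*$) would give a point $t$ with a larger first coordinate and $\ell(t,y)=\ell(z,y)$. Then $k(t)=k(z)$, so $t$ would be a minimizer too, a contradiction. Hence $k$ has a unique minimizer $m(k)$. By uniqueness and the compactness of $N$, the map $m$ is continuous on the convex hull of any finite subset of $K_1$.

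Now let $k\in K_3$ and $y=m(k)\in U_2$. For $z\in U_2\setminus\{y\}$, applying ($*$) to two opposite half-lines provides the point $z'$ required by Lemma~\ref{lem:affine}. The constants $\beta$ obtained for two choices of $z$ agree, since both apply at the one with the smaller value of $\ell(z,y)$. So for each $k\in K_3$ there is a $\beta>0$ with
\begin{equation}\label{eq:local}
 k=\min k+\beta\,\ell_{m(k)}\qquad\text{on }U_2 .
\end{equation}

\emph{Step 2: the local dimension.}
For a nonempty open set $O$, let $Z(O)$ be the subspace of functions in $W$ that are constant on $O$. Take $O$ to be the interior of $U_2$. Suppose that $\dim W/Z(O)>d+1$. As $\ell_{y_0}\notin Z(O)$, we can choose $z_1,\dots,z_{d+1}\in\Y$ such that $\ell_{y_0},\ell_{z_1},\dots,\ell_{z_{d+1}}$ are linearly independent modulo $Z(O)$. For small $\delta>0$, the functions~\eqref{eq:keps} with $\epsilon\in[0,\delta]^{d+1}$ lie in $K_3$. If two of them have the same minimizer, they are proportional modulo $Z(O)$ by~\eqref{eq:local}, so they have the same $\epsilon$. Thus $\epsilon\mapsto m(k_\epsilon)$ is a continuous injection of $(0,\delta)^{d+1}$ into $\R^d$, which contradicts invariance of domain. Hence $\dim W/Z(O)\leq d+1$.

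Let $O'\subseteq O$ be nonempty and open. Then $Z(O')\supseteq Z(O)$, so $r=\dim W/Z(O')\leq d+1$. The class of $\ell_y$ in $W/Z(O')$ is continuous in $y$, because differences of evaluations at points of $O'$ span the dual space. For $y\in O'$ this class is nonzero, and its direction determines $y$ as the unique minimizer on $O'$. So $O'$ injects continuously into $S^{r-1}$, which forces $r\geq d+1$. We conclude that $Z(O')=Z(O)$ and that this subspace has codimension $d+1$.

\emph{Step 3: the global dimension.}
Every point of $\Yo$ has a neighborhood $O$ as in Step~2. If two such neighborhoods $O_1$ and $O_2$ meet, then $Z(O_1)=Z(O_1\cap O_2)=Z(O_2)$. Since $\Yo$ is connected, all these subspaces coincide. Their elements are locally constant on $\Yo$, hence constant on $\Yo$, and by density and continuity constant on $\Y$. Therefore $\dim W=d+2$.

Choose a basis $1,g_1,\dots,g_{d+1}$ of $W$ and write $\ell_y=c(y)-g^\top f(y)$, with $c$ and $f$ continuous. Since $\ell(y,y)=0$, this is~\eqref{eq:conic}. Let $y\in\Yo$. By the openness in Proposition~\ref{prop:names}(b), we can write $f(y)=\lambda_1f(z_1)+\lambda_2f(z_2)$ with $\lambda_i>0$ and $z_i\neq y$. Then $\lambda_1\ell_{z_1}+\lambda_2\ell_{z_2}-\ell_y$ is a constant function, and it is positive at $y$. So the profiles span $W$.
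\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
Theorem~\ref{th:suff} shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i), and let $y$ be a minimizer of $k\in K$. We show that $k$ is a linear combination of $1$ and $\ell_y$. If it is not, then by Lemma~\ref{lem:rank} the space $W$ has a basis $1,\ell_y,k,w_1,\dots,w_{d-1}$. Consider
\[
 \pi=(\ell_y,w_1,\dots,w_{d-1}):\Y\to\R^d .
\]
If $\pi(t)=\pi(t')$, then $k(t)=k(t')$ by (i). Every function in $W$, including $\ell_t$, then agrees at $t$ and $t'$, so $t=t'$. Hence $\pi$ is injective, and open on $\Yo$.

Suppose that $d\geq2$. By openness there are distinct $t_1,t,t_2$ with the same value of $\ell_y$ such that $\pi(t)$ is the midpoint of $\pi(t_1)$ and $\pi(t_2)$. By (i), $k$ takes the same value at the three points. So $2w(t)=w(t_1)+w(t_2)$ for every $w\in W$. This is false for $w=\ell_t$.

Suppose that $d=1$. Then $\ell_y$ is open on $\Yo$ and has no extremum there. Write $\ell_z=c_0(z)+c_1(z)\ell_y+c_2(z)k$ with continuous coefficients. For $z\in\Yo$, the profile $\ell_z$ has a strict minimum at $z$, so $c_2(z)\neq0$. Thus $c_2$ has a constant sign on $\Yo$, and by density it has that sign or is zero on the rest of $\Y$. The sign is positive, because $k$ is a convex combination of profiles and its own coefficient is $1$. Since $c_1(y)=1$, there is a $z\in\Yo\setminus\{y\}$ with $c_1(z)>0$. Then $y$ minimizes $\ell_z$, since it minimizes both $\ell_y$ and $k$. This contradicts $z\neq y$.

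Hence $k=k(y)+\beta\ell_y$, and $\beta\geq0$ because $y$ is a minimizer. This is (ii). Comparing coefficients in the basis of Lemma~\ref{lem:rank} gives $\E f(Y)=\beta f(y)$. So $\cone(f)$ is convex, which is (iii).

Finally let $\Y$ be open in $\R^d$. If (iv) holds, multiplying the map $f$ in the conic form of $\tilde\ell$ by $w$ gives (iii). Conversely, assume (iii). By Proposition~\ref{prop:names}(b), $f/\|f\|$ is a homeomorphism onto an open subset of $S^d$. This subset is proper, as $\Y$ is not compact. So the convex cone $\cone(f)$ lies in a closed half-space whose boundary contains the origin, and the open set $\cone(f)\setminus\{0\}$ lies in its interior. After rotating $f$ and $g$ we may assume that $w=f_{d+1}>0$. Then $\ell(t,y)/w(y)$ has the form~\eqref{eq:flat} with $a=-g_{d+1}$ and with maps $(g_1,\dots,g_d)$ and $(f_1,\dots,f_d)/w$. The range of the latter is the section of $\cone(f)$ at height $1$, which is convex.
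\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
\emph{Step 1: a property of $\Phi$.}
Let $k^0$ be the average of two distinct profiles, let $y^0$ be a minimizer, and put $v_0=k^0(y^0)>0$. As $\Y$ is connected, the range of $\ell_{y^0}$ contains an interval $[0,b_0]$ with $b_0>0$. For $0\leq\lambda<1$, the function $\lambda k^0+(1-\lambda)\ell_{y^0}$ attains its minimum $\lambda v_0$ only at $y^0$. So \eqref{eq:Phi} gives
\begin{equation}\label{eq:strict}
 \Phi(b,v)>v\qquad\text{for }0<b\leq b_0,\ 0\leq v<v_0 .
\end{equation}

\emph{Step 2: dimension.}
By (D2) and uniform continuity, $\Y$ is covered by countably many compact sets $N_j$, each homeomorphic to a subset of $\R^d$, with $\ell\leq b_0$ on $N_j\times N_j$. Suppose that $K$ contains a simplex $\Sigma$ of dimension $d+2$. After shrinking it toward $\ell_{y^0}$, we have $\min k\leq k(y^0)<v_0$ for all $k\in\Sigma$. By \eqref{eq:Phi} and~\eqref{eq:strict}, each $k\in\Sigma$ has at most one minimizer in $N_j$. Let $\Sigma_j$ be the set of those $k\in\Sigma$ that have one, and call it $m_j(k)$.

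The graph of $m_j$ is the closed set $\{(k,y)\in\Sigma\times N_j:k(y)\leq k(t)\text{ for all }t\}$, which is compact. So $\Sigma_j$ is closed and $m_j$ is continuous. The sets $\Sigma_j$ cover $\Sigma$, so by Baire's theorem one of them has nonempty interior. On that set, the continuous map $k\mapsto(m_j(k),k(m_j(k)))\in N_j\times\R$ is injective by~\eqref{eq:Phi}. Since $N_j\times\R$ embeds in $\R^{d+1}$, this contradicts invariance of domain. Hence $r=\dim\aff K\leq d+1$.

Let $\bar K$ be the closure of $K$ in $\aff K$. Its boundary $\partial\bar K$ is locally the graph of a convex function, so it is a manifold of dimension $r-1$. Evaluation at $y$ is a nonconstant affine function that attains its minimum over $\bar K$ at $\ell_y$. So $y\mapsto\ell_y$ is a continuous injection of $\Y$ into $\partial\bar K$. It follows that $r=d+1$ and that this map is open on $\Yo$.

\emph{Step 3: stability.}
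Fix a norm on $W$. If $\ell$ is not stable, there are $y\in\Yo$, a neighborhood $N$ of $y$, and sequences $t_j\notin N$ and $y_j\to y$ with $\ell(t_j,y_j)\to0$. By openness there is a $\delta>0$ such that every point of $\partial\bar K$ at distance at most $\delta$ from $\ell_y$ is a profile $\ell_z$ with $z\in N$. In particular $\|\ell_{t_j}-\ell_y\|>\delta$. So for large $j$, the segment from $\ell_{y_j}$ to $\ell_{t_j}$ contains a point $k_j$ with $\|k_j-\ell_y\|=\delta$. It satisfies $0\leq k_j(t_j)\leq\ell(t_j,y_j)$.

Let $e_j$ be evaluation at $t_j$, viewed in the finite-dimensional space of affine functions on $\aff K$. Since $e_j(k^0)\geq v_0$, the norms $\|e_j\|$ are bounded away from zero. Pass to a subsequence along which $k_j\to k\in\bar K$ and $e_j/\|e_j\|\to e\neq0$. Then $e\geq0$ on $\bar K$ and $e(k)=e(\ell_y)=0$. So the segment from $\ell_y$ to $k$, which has length $\delta$, lies in $\partial\bar K$ and consists of profiles. Its midpoint is then a profile $\ell_z=\frac12(\ell_y+k)$ with $z\neq y$. Evaluating at $z$ gives $0\geq\frac12\ell(z,y)$, a contradiction.
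\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:suff}, (iii) implies (ii) with the same $\kappa$, and (ii) clearly implies (i). The constant in (ii) is unique, since bias and variance can both be positive.

Assume (i). The loss is bias-determined, and stable by Lemma~\ref{lem:stable}. The set $\aff K$ has dimension $d+1$, and by Lemma~\ref{lem:rank} it spans the space $W$ of dimension $d+2$. So it is a hyperplane that misses the origin, and there is a linear functional $\nu$ on $W$ with $\nu=1$ on $K$. Put $\kappa=-\nu(1)$. By Theorem~\ref{th:weak}, each $k=\E\,\ell(\cdot,Y)$ satisfies $k=v+\beta\ell_{y^*}$ with $\beta\geq0$. Applying $\nu$ gives $\beta=1+\kappa v$, which is (ii).

If $\kappa\neq0$, let $g_1,\dots,g_{d+1}$ be a basis of $\ker\nu$. Since $\nu(1+\kappa\ell_y)=0$, we can write $1+\kappa\ell_y=g^\top f(y)$ with $f$ continuous. Comparing coefficients in $1+\kappa k=\beta(1+\kappa\ell_{y^*})$ gives $\E f(Y)=\beta f(y^*)$. So $\cone(f)$ is convex.

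If $\kappa=0$, let $1,g_1,\dots,g_d$ be a basis of $\ker\nu$, and let $a$ be any fixed profile. Since $\nu(\ell_y-a)=0$, we can write $\ell_y=a-g^\top f(y)+c(y)$ with $f$ and $c$ continuous. Comparing coefficients in $k=v+\ell_{y^*}$ gives $\E f(Y)=f(y^*)$. So $f(\Y)$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noise}]
By Theorem~\ref{th:suff}, (iii) implies (ii) with the same $\kappa$. Clearly (ii) implies (i), and the constant in (ii) is unique. Assume (i). Taking $T$ or $Y$ to be constant shows that both the loss and its reverse have a generalized decomposition. Let $\kappa$ and $\kappa'$ be their constants from Theorem~\ref{th:main}. Taking the two expectations in either order gives
\[
 (n\oplus_{\kappa'}b)\ok v=\E\,\ell(T,Y)=n\oplus_{\kappa'}(b\ok v).
\]
The outer expressions differ by $(\kappa-\kappa')nv$. Since $n$ and $v$ can both be positive, $\kappa=\kappa'$.

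By Theorem~\ref{th:main}, $\ell$ is a $\kappa$-Bregman divergence whose map $f$ admits averages. It remains to treat $g$. We know that $\E\,\ell(T,y)=n+(1+\kappa n)\,\ell(t^*,y)$ for all $y$, where $1+\kappa n\geq0$ because $t^*$ is a minimizer. If $\kappa\neq0$, this says that $\E g(T)-(1+\kappa n)g(t^*)$ is orthogonal to $f(\Y)$. By Proposition~\ref{prop:names}(b), $f(\Y)$ spans $\R^{d+1}$, so this vector vanishes and $\cone(g)$ is convex. If $\kappa=0$, it says that $(\E g(T)-g(t^*))^\top f(y)$ does not depend on $y$. Since $f(\Yo)$ is open, $\E g(T)=g(t^*)$, and $g(\Y)$ is convex.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Each listed loss is a $\kappa$-Bregman divergence with $f$ an invertible linear image of $g$, so Theorem~\ref{th:suff} applies. Conversely, let $\ell$ be symmetric with a generalized decomposition, and take $g$ and $f$ from Theorem~\ref{th:main}. If $\kappa=0$, translate them so that $g(y_0)=f(y_0)=0$ for some $y_0$. This only changes $a$ and $c$, and gives $g(t)^\top f(y)=\ell(t,y_0)+\ell(y_0,y)-\ell(t,y)$.

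For every $\kappa$, the function $g(t)^\top f(y)$ is now symmetric. By Proposition~\ref{prop:names}, applied to the loss and its reverse, the ranges of $g$ and $f$ span the whole space. Choose points $t_i$ such that the $g(t_i)$ form a basis. The identities $g(t_i)^\top f(y)=f(t_i)^\top g(y)$ show that $f=Mg$ for a matrix $M$, which must be invertible and symmetric. In particular $g$ is injective and admits averages.

If $\kappa=0$, then \eqref{eq:symm} gives $2\ell(t,y)=(g(t)-g(y))^\top M(g(t)-g(y))$. As $g(\Yo)$ is open, $M$ is positive definite, and a linear change of $g$ gives the first form.

If $\kappa\neq0$, then $g$ maps into the smooth quadric $\{x:x^\top Mx=1\}$, and is open on $\Yo$ by invariance of domain. Moreover,
\[
 \big(g(t)-g(y)\big)^\top M\big(g(t)-g(y)\big)=-2\kappa\,\ell(t,y).
\]
Letting $t\to y\in\Yo$ shows that $-\kappa M$ is positive semidefinite on the tangent space $\{x:x^\top Mg(y)=0\}$. The form $M$ is nondegenerate on that space because $g(y)^\top Mg(y)=1$, so $-\kappa M$ is positive definite there. Hence $M$ is positive definite if $\kappa<0$, and has one positive and $d$ negative eigenvalues if $\kappa>0$. In the second case, the connected set $g(\Y)$ lies on one sheet of the quadric. After a linear change of $g$, the quantity $1+\kappa\ell(t,y)=g(t)^\top Mg(y)$ is therefore the cosine of the spherical distance or the hyperbolic cosine of the hyperbolic distance.
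\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:infinite}]
We apply Lemma~\ref{lem:affine} with $K_1=K_2=K$. Let $k\in K$ and $y=m(k)$, and let $z$ satisfy $0<\ell(z,y)<\sup\ell_y$. Since $\Y$ is convex and not contained in a line, $\Y\setminus\{z\}$ is connected, so it contains a point $z'$ with $\ell(z',y)=\ell(z,y)$. The constants $\beta$ that the lemma gives for different $z$ agree. So \eqref{eq:affine} holds for all $t$ with $\ell(t,y)<\sup\ell_y$. If the supremum is attained at $t$, let $t'$ be the first point on the segment from $y$ to $t$ at which it is attained. Then \eqref{eq:affine} holds at $t'$ by continuity, and at $t$ because $\ell$ is bias-determined.

Now assume~\eqref{eq:Phi}. If $v=0$, the distribution is a point mass and \eqref{eq:law} holds for every $\kappa$. If $v>0$, put $\kappa(k)=(\beta-1)/v$. For $\lambda\in[0,1]$, the function
\[
 \lambda k+(1-\lambda)\ell_y=\lambda v+\big(1+\kappa(k)\lambda v\big)\ell_y
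\]
has minimizer $y$ and minimum $\lambda v$. Hence $\Phi(b,v')=b+v'+\kappa(k)\,bv'$ for all $(b,v')\in\ell_y(\Y)\times[0,v]$. Each range $\ell_y(\Y)$ is an interval of positive length that contains $0$. Any two of these rectangles therefore share a point with $b>0$ and $v'>0$, so $\kappa(k)$ does not depend on $k$.
\end{proof}

\end{document}
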